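# The Price of Pure Gradient Steps: Tight Bounds on Averaging and Randomness for Horizon-Free SGD on Strongly-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study projected stochastic gradient descent on non-smooth $\lambda$-strongly-convex functions in Euclidean space, with a $G$-bounded oracle. The step sizes are non-negative and possibly random, but depend neither on the horizon nor on the oracle's answers.

Suppose that by round $t$ the method has used at most $\beta\log_2t$ random bits, and that it outputs a convex combination of the iterates produced by its last $t^\alpha$ non-zero steps. For $\alpha+\beta<1$, we prove that the best dimension-free guarantee valid at all times is
$$\Big(\frac{1-\alpha-\beta}{8}+o(1)\Big)\frac{G^2\log t}{\lambda t}.$$
For $\alpha+\beta=1$ we attain the optimal rate $O(G^2/\lambda t)$. Thus, to leading order, one random bit is worth exactly one doubling of the averaging window.

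In particular, $\log_2t$ coin tosses make the last iterate optimal in expectation at every time, and no smaller multiple of $\log_2 t$ does. The lower bound uses exact subgradients. It also shows that unlimited randomness gains nothing in the leading constant if all steps are positive.

## 1 Introduction

Hazan and Kale [2014] showed that stochastic strongly-convex optimization admits the rate $O(1/T)$, although regret bounds only give $O(\log T/T)$. They removed the logarithm in two ways. One algorithm averages the iterates of long epochs. The other takes only gradient steps and ends its epochs at random times. This paper determines how much averaging and randomness a gradient method needs.

If the horizon is known, neither is needed: Jain et al. [2021] give a deterministic schedule whose last iterate is optimal. If the horizon is unknown, de Feo [2026] recently proved that the last iterate of every deterministic schedule loses a logarithm. That result leaves open the optimal constant, the power of random step sizes, and the effect of limited averaging under a general schedule. One formula answers all three questions.

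We call projected SGD a *pure gradient method* if its step sizes $\eta_1,\eta_2,\ldots\ge0$ are drawn in advance, without knowledge of the horizon. Let $\mathrm{err}(t)$ be the worst-case expected excess cost of its output after $t$ rounds, and let $N_t$ be the number of positive steps among the first $t$. We measure two resources.

- The method has *window $t^\alpha$* if its output lies in the convex hull of the iterates produced by its last $t^\alpha$ positive steps. The case $\alpha=0$ is the last iterate.
- The schedule is *$\beta$-concentrated* if, except with polynomially small probability, $N_t$ takes one of at most $t^\beta$ values. This holds whenever the first $t$ steps are determined by $\beta\log_2t$ random bits.

Section 2 gives the formal definitions. Our main result is a lower bound.

**Theorem 1.** *Let $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Every pure gradient method with window $t^\alpha$ and a $\beta$-concentrated schedule satisfies*
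$$\limsup_{t\to\infty}\ \frac{\lambda t}{G^2\log t}\,\mathrm{err}(t)\ \ge\ \frac{1-\alpha-\beta}{8}.$$
*The hard instance for time $t$ has dimension $t+1$ and an exact subgradient oracle.*

The steps need not be monotone, bounded or slowly varying. The bound is attained, including its constant.

**Theorem 2.** *Let $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. There is a pure gradient method with window $t^\alpha$, using at most $\beta\log_2t$ random bits in its first $t$ rounds, for which*
$$\mathrm{err}(t)\le\Big(\frac{1-\alpha-\beta}{8}+o(1)\Big)\frac{G^2\log t}{\lambda t}.$$
*If $\alpha+\beta=1$, then $\mathrm{err}(t)=O(G^2/\lambda t)$ for all $t\ge1$.*

Theorem 1 also constrains schedules that use unlimited randomness. If all steps are positive, then $N_t=t$ and we may take $\beta=0$. This covers the schedule of Hazan and Kale's Random-Step-GD when it is run without its horizon-dependent stopping rule. If the steps are independent, then $\mathrm{Var}(N_t)\le t/4$, and Chebyshev's inequality allows every $\beta>1/2$.

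The table lists the best achievable coefficient of $G^2\log t/(\lambda t)$.

| Step sizes | Output | Earlier work | This paper |
|---|---|---|---|
| Deterministic | Last iterate | Positive and at most $1$ [de Feo, 2026] | $1/8$ |
| Random, positive | Last iterate | | $1/8$ |
| Random, independent | Last iterate | | In $[1/16,\,1/8]$ |
| $\beta\log_2t$ random bits | Last iterate | | $(1-\beta)/8$ |
| Deterministic | Window $t^\alpha$ | $\Omega(1-\alpha)$ for the steps $1/(\lambda t)$ [Harvey et al., 2019] | $(1-\alpha)/8$ |

The quantity $N_t$ matters because an oracle can use the iterate to count the positive steps, and so build up a large error at a prescribed count. It cannot detect a skipped round. The main work is to attack all likely values of $N_t$ with a single function, for arbitrary step sizes, without losing a constant factor.

### 1.1 Related Work

Shamir [2012] asked whether averaging is needed for strongly-convex SGD. For steps of order $1/(\lambda t)$, averaging a constant fraction of the iterates is optimal [Rakhlin et al., 2012], and the last iterate has error $O(\log t/t)$ [Shamir and Zhang, 2013]. For the steps $1/(\lambda t)$, Harvey et al. [2019] proved a lower bound of $\Omega(\log(t/k)/t)$ for convex combinations of the last $k$ iterates.

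The closest result to ours is that of de Feo [2026], which confirms a conjecture of Jain et al. [2021] for deterministic schedules. Kornowski and Shamir [2026] prove the analogue for convex Lipschitz functions. To our knowledge, the sharp constant and the trade-off for random schedules are new.

We use several known ideas. Returning an iterate with a random index is the mechanism of Random-Step-GD. The weights in Lemma 2 come from Zamani and Glineur [2025], whose technique Liu and Zhou [2024] extended to stochastic oracles. From Harvey et al. [2019] we take the idea of opening a new coordinate at each step, with a slope inversely proportional to the remaining time. Lemma 5 is a discrete variant of the rising sun argument of Riesz [1932], related to the $L\log L$ theorem of Stein [1969].

## 2 Setup and Background

Logarithms are natural unless marked, and $\|\cdot\|$ is the Euclidean norm.

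### 2.1 Instances

An instance consists of a closed convex set $\mathcal K\subseteq\mathbb R^d$, a point $x_0\in\mathcal K$, a function $F$ with minimizer $x^\star\in\mathcal K$, and an oracle. We assume the following.

1. The function $F-\frac\lambda2\|\cdot\|^2$ is convex.
2. At a point $x\in\mathcal K$, the oracle returns $\hat g$ with $\mathbb E\hat g\in\partial F(x)$ and $\mathbb E\|\hat g\|^2\le G^2$.
3. The law of $\hat g$ depends only on $x$, and every call uses fresh randomness.

Multiplying points by $\lambda/G$, function values by $\lambda/G^2$ and step sizes by $\lambda$ reduces everything to $G=\lambda=1$. We assume this from now on. For $g\in\partial F(x)$, strong convexity gives
$$g\cdot(x-x^\star)\ \ge\ F(x)-F(x^\star)+\tfrac12\|x-x^\star\|^2\ \ge\ \|x-x^\star\|^2. \tag{1}$$
Taking $g=\mathbb E\hat g$ shows that $F(x)-F(x^\star)\le1/2$ on $\mathcal K$.

### 2.2 Pure Gradient Methods

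A *schedule* is a random sequence $(\eta_t)_{t\ge1}$ of non-negative numbers. It is independent of the oracle, and its law is the same for all instances. The iterates are
$$x_t=\Pi_{\mathcal K}(x_{t-1}-\eta_t\hat g_t),$$
where $\hat g_t$ is the oracle's answer at $x_{t-1}$. Let $\tau_j$ be the round of the $j$-th positive step, or $\infty$ if there is none. Put $y_0=x_0$ and $y_j=x_{\tau_j}$, so that $x_t=y_{N_t}$.

The method has *window $t^\alpha$* if its output satisfies
$$\bar x_t\in\mathrm{conv}\{y_j:\ j\ge0,\ N_t-t^\alpha<j\le N_t\}.$$
Our lower bound allows any choice of a point in this hull, even one made with knowledge of $F$. We define $\mathrm{err}(t)$ as the supremum of $\mathbb EF(\bar x_t)-F(x^\star)$ over instances of all dimensions.

A schedule is *$\beta$-concentrated* if there are $c>0$ and deterministic sets $A_t$ such that, for all large $t$,
$$|A_t|\le t^\beta\qquad\text{and}\qquad\Pr[N_t\notin A_t]\le t^{-c}.$$

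## 3 An Optimal Algorithm and its Analysis

The algorithm runs through a fixed list of steps, interrupted by pauses of random length. For a non-increasing sequence $\delta_j\in(0,1]$, the list is
$$\rho_j=\frac{1+\delta_j}{2(j+1)},\qquad j=0,1,2,\ldots$$
Let $\xi_0,\xi_1,\ldots$ be independent fair bits, and define
$$m_i=\lfloor2^{\alpha i}\rfloor,\qquad b_i=\lfloor\beta i\rfloor,\qquad U_i=\sum_{0\le l<b_i}\xi_l2^l.$$
The sequence $m_iU_i$ is non-decreasing, starts at $0$, and is bounded by $2^i$.

**Algorithm 1: PAUSE-GD**

1. For $i\ge1$, epoch $i$ consists of the rounds $2^{i+3}\le t<2^{i+4}$.
2. In the first $m_iU_i-m_{i-1}U_{i-1}$ rounds of epoch $i$, use step size $0$.
3. In every other round, use the first unused entry of $\rho_0,\rho_1,\ldots$.
4. In epoch $i$, output the average of the last $m_i$ points $y_j$ if the pause has been completed, and of the last $m_{i-1}$ otherwise. For $t<16$, output $x_t$.

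This method has window $t^\alpha$ and uses at most $\beta\log_2t$ bits by round $t$. Theorem 2 therefore follows from the next statement.

**Theorem 3.** *If $\alpha+\beta=1$ and $\delta_j=1$, then PAUSE-GD has $\mathrm{err}(t)=O(1/t)$. If $\alpha+\beta<1$ and $\delta_j=(\log(j+3))^{-1/2}$, it has*
$$\mathrm{err}(t)\le\Big(\frac{1-\alpha-\beta}8+o(1)\Big)\frac{\log t}{t}.$$

By assumption 3, the sequence $(y_j)$ is SGD with steps $(\rho_j)$ and is independent of the bits. Write $D_j=\mathbb E\|y_j-x^\star\|^2$ and $\Delta_j=\mathbb EF(y_j)-F(x^\star)$.

**Lemma 1.** *For $j\ge1$ we have $jD_j\le1/\delta_j$.*

*Proof.* By (1), $D_{j+1}\le(1-2\rho_j)D_j+\rho_j^2$. Hence
$$(j+1)D_{j+1}\le(j-\delta_j)D_j+\frac1{j+1}.$$
For $j=0$ this gives $D_1\le1$. For $j\ge1$, induction bounds the right side by $1/\delta_j-1/j+1/(j+1)\le1/\delta_{j+1}$. □

**Lemma 2.** *Let $1\le m\le w\le n$ be integers, $q=n-w+1$, and $r=\rho_q/\rho_n$. Then*
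$$\frac1m\sum_{j=n-m+1}^n\Delta_j\ \le\ \frac{rD_q}{2\rho_nw}+r^3\rho_n\Big(1+\frac14\log\frac{2w}m\Big).$$

*Proof.* Take weights $0<v_{q-1}\le v_q\le\dots\le v_n$. Define $z_{q-1}=x^\star$ and
$$z_j=\frac{v_{j-1}}{v_j}z_{j-1}+\Big(1-\frac{v_{j-1}}{v_j}\Big)y_j.$$
The point $z_j\in\mathcal K$ is determined before the step from $y_j$. Therefore
$$2\rho_j\,\mathbb E[F(y_j)-F(z_j)]\le\mathbb E\|y_j-z_j\|^2-\mathbb E\|y_{j+1}-z_j\|^2+\rho_j^2.$$
Multiply by $v_j^2/2$ and sum over $q\le j\le n$. The distances telescope, because $v_j(y_j-z_j)=v_{j-1}(y_j-z_{j-1})$. Convexity gives
$$v_j\,\mathbb E[F(z_j)-F(x^\star)]\le\sum_{i=q}^j(v_i-v_{i-1})\Delta_i.$$
With $V_j=\sum_{i=j}^n\rho_iv_i$, we obtain
$$\sum_{j=q}^n(v_{j-1}V_j-v_jV_{j+1})\Delta_j\ \le\ \frac12v_{q-1}^2D_q+\frac12\sum_{j=q}^n\rho_j^2v_j^2. \tag{2}$$

Let $W=\sum_{j=n-m+1}^n\rho_j$. Choose $v_j=1$ for $j>n-m$, and recursively $v_j=W/V_{j+1}$ for $j\le n-m$. These weights are non-decreasing, and $v_{n-m}=1$. The left side of (2) becomes $\sum_{j>n-m}\rho_j\Delta_j$.

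For $j\le n-m$ we have $V_j^2\ge V_{j+1}^2+2\rho_jW$. Since $\rho$ is non-increasing, this gives
$$v_j^2\le\frac{W}{\rho_n\,(m+2(n-m-j))}\qquad(q-1\le j\le n-m).$$
Dividing (2) by $W$ yields
$$\frac1W\sum_{j>n-m}\rho_j\Delta_j\le\frac{D_q}{2\rho_nw}+\frac{\rho_q}2+\frac{\rho_q^2}{2\rho_n}\sum_{i=0}^{w-m-1}\frac1{m+2i}.$$
The last sum is at most $1+\frac12\log(2w/m)$. The uniform average of the last $m$ values $\Delta_j$ is at most $r$ times the left side. □

*Proof of Theorem 3.* For $t<16$ the error is at most $1/2$. Let $t$ lie in epoch $i$, and put $u=t-2^{i+3}+1$. If the pause has been completed, then $N_t=t-m_iU_i$. Otherwise $N_t=t-u-m_{i-1}U_{i-1}$.

The number $U_i$ involves at most one bit not present in $U_{i-1}$. Once this bit is fixed, the length of the pause is non-decreasing in $U_{i-1}$. Split the probability space according to the new bit and whether the pause has been completed. This gives at most four events. On each, $U_{i-1}$ is uniform on an interval of integers.

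Consider one such event, of probability $\pi>0$. The averaging windows for the different values of $U_{i-1}$ tile an interval of indices. This interval is contained in $(t-2^{(\alpha+\beta)i},\,t]$, and its length $m$ satisfies
$$m\ \ge\ \pi\,m_{i-1}2^{b_{i-1}}\ \ge\ \pi\,t^{\alpha+\beta}/128.$$
By convexity and independence, the conditional error is at most the average of $\Delta_j$ over this interval. We apply Lemma 2 with $n$ its right endpoint.

If $\alpha+\beta=1$, take $w=2^i$. Then $r=O(1)$, $\rho_nw=\Theta(1)$ and $D_q=O(1/t)$. The conditional error is $O((1+\log(1/\pi))/t)$.

If $\alpha+\beta<1$, take $w=\lceil t/(\log t)^{1/4}\rceil$, which exceeds $m$ for large $t$. Then $r=1+o(1)$, $\rho_n=(1+o(1))/(2t)$ and $D_q=O(\sqrt{\log t}/t)$. The conditional error is at most
$$\frac{1+o(1)}{8t}\Big((1-\alpha-\beta)\log t+\log\frac1\pi\Big)+O\Big(\frac{(\log t)^{3/4}}t\Big).$$
In both cases we average over the events and use $\sum\pi\log(1/\pi)\le\log4$. □

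## 4 Lower Bounds for Pure Gradient Methods

We prove the following statement, which implies Theorem 1 and also locates the bad times.

**Theorem 4.** *Fix a method as in Theorem 1, and let $n=\lfloor T\exp((\log T)^{0.1})\rfloor$. As $T\to\infty$,*
$$\max_{T<t\le n}\frac{t\,\mathrm{err}(t)}{\log t}\ \ge\ \frac{1-\alpha-\beta}8-o(1).$$
*This remains true if $\mathrm{err}(t)$ is taken only over the instances of Section 4.1.*

Throughout the section, fix $\varepsilon\in(0,1/8)$ and put
$$\sigma=1-2\varepsilon,\qquad\ell=\log T,\qquad\Lambda=e^{\ell^{0.1}}.$$
Asymptotic notation refers to $T\to\infty$, with $\varepsilon$ and the method fixed. We may assume that $\mathrm{err}(n)\le\log n/n$, since otherwise $t=n$ proves the claim.

### 4.1 The Hard Instances

For a horizon $t$, use coordinates $0,1,\ldots,t$, and write $x(j)$ for coordinate $j$ of $x$. Let
$$\mathcal K=\{x\ge0:\ \|x\|\le\varepsilon\},\qquad x_0=\varepsilon e_0.$$
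Given *slopes* $a_1,\ldots,a_t\ge0$, with $a_0=0$, define on $\mathbb R^{t+1}$
$$F_a(x)=\frac12\|x\|^2+\max_{\substack{0\le u\le a\\ \|u\|\le\varepsilon}}u\cdot x+\sigma\max\{0,-x(1),\ldots,-x(t)\}.$$
This function is $1$-strongly convex and has minimum $0$ at the origin.

For $x\in\mathcal K$, let $u(x)$ be the maximizer of least norm in the middle term. It vanishes wherever $x$ does. Let $J(x)$ be one more than the largest $j\ge1$ with $x(j)>0$, or $1$ if there is no such $j$. The oracle returns
$$g(x)=x+u(x)-\sigma e_{J(x)},$$
with the convention $e_{t+1}=0$. This is a subgradient of $F_a$, and its norm is at most $2\varepsilon+\sigma=1$.

The following sequence depends only on the schedule:
$$\nu_0=\varepsilon^2,\qquad\nu_s=\min\{\varepsilon^2,\ (1-\eta_s)_+^2\nu_{s-1}+\sigma^2\eta_s^2\}.$$

**Lemma 3.** *Up to round $t$, the following hold.*

1. *For $j\ge1$, coordinate $j$ is zero before round $\tau_j$, positive at that round, and non-increasing afterwards.*
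2. *$\|x_s\|^2\le\nu_s$, with equality if $a=0$.*
3. *Suppose $\tau_j\le t$ and $\nu_s<\varepsilon^2$ for $\tau_j\le s\le t$. Then, with $Q=\sum_{\tau_j<s\le t}\eta_s$,*
$$x_t(j)\ge\sigma\eta_{\tau_j}(1-Q)-a_jQ.$$

*Proof.* Projection onto $\mathcal K$ takes the positive part and then, if necessary, rescales to norm $\varepsilon$. A step of size $\eta>0$ from $x$ projects the vector
$$(1-\eta)x-\eta u(x)+\sigma\eta\,e_{J(x)}.$$
Its positive part has the entry $\sigma\eta$ in coordinate $J(x)$. In the other coordinates it is at most $(1-\eta)_+x$, with equality if $a=0$. The first two claims follow by induction.

No rescaling occurs in a round with $\nu_s<\varepsilon^2$. In the third claim, coordinate $j$ therefore starts at $\sigma\eta_{\tau_j}$ and loses at most $\eta_s(\sigma\eta_{\tau_j}+a_j)$ in each later round $s$. □

### 4.2 An Interval of Small Steps with a Large Sum

An accurate method must shrink $\nu_s$ by a factor of about $\Lambda$ between rounds $T$ and $n$. This forces it to take many small steps.

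**Lemma 4.** *With probability $1-o(1)$ there is an interval of rounds $I\subseteq(T,n]$ on which $\nu_s<\varepsilon^2$, and for which $S=\sum_{s\in I}\eta_s$ satisfies*
$$(\tfrac12-\varepsilon)\log\Lambda\le S\le\log\Lambda,\qquad\sum_{s\in I}\eta_s^2\le\frac ST.$$

*Proof.* Use the instance with horizon $n$ and $a=0$. A step without rescaling changes $\|x\|_1$ to $(1-\eta)_+\|x\|_1+\sigma\eta$. A step with rescaling ends at Euclidean norm $\varepsilon$. A step with $\eta>1$ leaves only one non-zero coordinate. By induction,
$$\varepsilon\le\|x_s\|_1\le1,\qquad\text{and hence}\qquad\nu_s\ge\frac{\varepsilon^2}{s+1}. \tag{3}$$

By Markov's inequality, $\|\bar x_n\|^2\le\log^2n/n$ with probability $1-o(1)$. Assume this event. Let $y_j$ be the oldest point in the window. Each step multiplies all existing coordinates by a common factor. Thus $\bar x_n=\zeta y_j+z$, where $\zeta\ge0$ and $z$ is supported on at most $n^\alpha$ later coordinates.

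Since $\alpha<1$, we have $\|z\|_1\le n^{\alpha/2}\|\bar x_n\|=o(1)$. All iterates are non-negative, so (3) gives $\|\bar x_n\|_1\ge\varepsilon$ and then $\zeta\ge\varepsilon/2$. Consequently some round $s_1\le n$ has
$$\nu_{s_1}=\|y_j\|^2=O(\log^2n/n).$$

Put $V=\varepsilon^2/(T+1)$. Then $\nu_{s_1}/V\le\Lambda^{-1+o(1)}$, and $s_1>T$ by (3). Let $s_0\ge T$ be the last round before $s_1$ with $\nu_{s_0}\ge V$. For $s_0<s\le s_1$,
$$\nu_s=(1-\eta_s)_+^2\nu_{s-1}+\sigma^2\eta_s^2<V.$$
It follows that $\eta_s=O(T^{-1/2})$ and $\nu_{s-1}\le2V$ in these rounds. Moreover, $\prod_{s_0<s\le s_1}(1-\eta_s)^2\le\nu_{s_1}/V$, so these steps sum to at least $(\frac12-o(1))\log\Lambda$.

Let $I$ be the shortest initial segment of $(s_0,s_1]$ whose steps sum to at least $(\frac12-\varepsilon)\log\Lambda$. For $s\in I$,
$$\sigma^2\eta_s^2\le\nu_s-\nu_{s-1}+4V\eta_s.$$
The differences have a non-positive sum over $I$. Hence $\sum_I\eta_s^2\le4VS/\sigma^2\le S/T$. □

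### 4.3 Two Lemmas on Maximal Averages

A coordinate with slope $1/(2k)$ is useful to the adversary if it was opened within the last $k$ rounds. Its opening time is uncertain, and each horizon can give it only one slope. The next lemma assigns values of $k$ to a small set of horizons so that every likely opening time is served.

**Lemma 5.** *Let $p_1,\ldots,p_R\ge0$ have sum at most $1$, and let $0<\theta<1$. There are a set $Z\subseteq\{1,\ldots,R\}$ with $|Z|\le\theta R$ and integers $1\le k(z)\le R$ for $z\in Z$ with the following property. For every $b\le(1-\theta)R$ with $p_b>0$,*
$$\sum_{z\in Z:\ 0<z-b<k(z)}\frac1{k(z)}\ \ge\ \log(\theta Rp_b)-1.$$

*Proof.* Extend $p$ by zero to all integers. Define
$$M(z)=\max_{\kappa\ge1}\frac{p_{z-\kappa}+\dots+p_{z-1}}{\kappa},$$
and let $\kappa(z)$ be a maximizer. Let $E=\{z:M(z)>1/(\theta R)\}$, a finite set.

Pick the largest $z\in E$, remove $(z-\kappa(z),z]$ from $E$, and repeat. The chosen windows $[z-\kappa(z),z)$ are disjoint, and each has mass greater than $\kappa(z)/(\theta R)$. Thus $|E|\le\theta R$. Set $Z=E\cap[1,R]$ and $k(z)=\kappa(z)+1$. A maximizing window of positive mass starts at an index at least $1$, so $k(z)\le R$ on $Z$.

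Fix $b$. We may assume $\theta Rp_b>1$. Let $z_1=b+1$, and let $z_{i+1}$ be the first $z>z_i$ with $M(z)<M(z_i)$. Let $z_1,\ldots,z_q$ be the terms that lie in $E$. Since $M(z_1)\ge p_b$, we have $q\ge1$. All of $(b,z_q]$ lies in $E$, so $z_q\le b+\theta R\le R$.

Write $\kappa_i=\kappa(z_i)$. We claim that, for $i\le q$,
$$\kappa_i\ge z_i-b,\qquad M(z_{i+1})\ge\frac{\kappa_i}{\kappa_i+1}M(z_i). \tag{4}$$
If $z_i-\kappa_i>b$, then $M(z_i-\kappa_i)>M(z_i)$. Joining the two maximizing windows would give a denser window ending at $z_i$, which is impossible. This proves the first inequality.

For the second, put $\Phi(z)=\sum_{b'<z}p_{b'}-M(z_i)z$. The minimum of $\Phi$ on $(-\infty,z_i]$ is attained at both $z_i-\kappa_i$ and $z_i$. For $z_i<z<z_{i+1}$ we have $M(z)\ge M(z_i)$, so $\Phi(z)\ge\Phi(z')$ for some $z'<z$. Induction gives $\Phi(z_{i+1}-1)\ge\Phi(z_i-\kappa_i)$. Thus $[z_i-\kappa_i,\,z_{i+1}-1)$ has length at least $\kappa_i$ and average at least $M(z_i)$. Extending it by one index proves (4).

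Since $M(z_{q+1})\le1/(\theta R)$ and $\kappa_i\ge i$, we conclude that
$$\log(\theta Rp_b)\le\sum_{i=1}^q\frac1{\kappa_i}\le\sum_{i=1}^q\frac1{k(z_i)}+\sum_{i\ge1}\frac1{i(i+1)}.$$
The last sum equals $1$, and $0<z_i-b<k(z_i)$ by (4). □

We apply this lemma at many scales. Set
$$R=\lceil e^{\sqrt\ell}\rceil,\qquad\theta=e^{-\ell^{0.2}}.$$
Let $h_0\ge1$ be the least integer with $R^{h_0-1}\ge n^\alpha$. Let $h_1$ be the greatest integer with $R^{h_1+2}\le T$. The *levels* are $h_0,\ldots,h_1$. Their number $H$ satisfies
$$H=\Theta(\sqrt\ell),\qquad H\log R=(1-\alpha-o(1))\ell.$$

Partition the positive integers into consecutive intervals of length $R^h$, called *$h$-blocks*. Write $[s]_h$ for the $h$-block containing $s$. Let $n'\le2n$ be the least multiple of $R^{h_1+2}$ that is at least $n$.

For a function $f$ on $\{1,\ldots,n'\}$, let $P_hf(j)$ be its average over $[j]_h$. Let $\mathcal Mf(j)$ be the largest average of $|f|$ over an interval containing $j$. The next lemma says that local averages of the steps change little at most levels.

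**Lemma 6.** *Let $\gamma\ge0$ be a function on $\{1,\ldots,n'\}$ with $\sum_j\gamma_j=S\ge2$ and $\sum_j\gamma_j^2\le S/T$. Put $\phi_h=P_{h-1}\gamma-P_{h+2}\gamma$. Then*
$$\sum_{h=h_0}^{h_1}\sum_j\mathcal M\phi_h(j)=O(\ell^{-0.1}HS).$$

*Proof.* In this proof, expectations and norms refer to the uniform probability measure on $\{1,\ldots,n'\}$. The density $f=n'\gamma/S$ has $\mathbb Ef^2\le n'/(TS)\le\Lambda$. By Jensen's inequality, the entropies $\mathcal H_h=\mathbb E[P_hf\log P_hf]$ are non-increasing in $h$ and lie in $[0,\log\Lambda]$.

Put $f_h=P_{h-1}f-P_{h+2}f$. Pinsker's inequality gives $\|f_h\|_1^2\le2(\mathcal H_{h-1}-\mathcal H_{h+2})$. Therefore
$$\sum_h\|f_h\|_1\le\sqrt{6H\log\Lambda}.$$
Also $\|f_h\|_2^2\le\Lambda$. The Hardy–Littlewood maximal inequalities state that
$$\Pr[\mathcal Mf_h>y]\le C\min\{\|f_h\|_1/y,\ \|f_h\|_2^2/y^2\}$$
for an absolute constant $C$. Integrate over $y$, splitting the range at $1/\Lambda$ and $\Lambda^2$. This gives $\|\mathcal Mf_h\|_1=O(1/\Lambda+\|f_h\|_1\log\Lambda)$. The sum over $h$ is
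$$O\big(H/\Lambda+\sqrt H\log^{3/2}\Lambda\big)=O(\ell^{-0.1}H).$$
Multiplying by $S$ proves the lemma. □

### 4.4 Proof of Theorem 4

We construct one instance for each $t\in(T,n]$ and bound the sum of their errors from below.

**Choosing the slopes.** For a count $j\ge1$, a round $s$ and a level $h$, let $\mathcal E_h(j,s)$ be the event that
$$\tau_i\in[s]_{h'}\quad\text{for every level }h'\ge h\text{ and every }i\in[j]_{h'-1}.$$
Let $\mathcal E_{h_1+1}(j,s)$ be the sure event. With $0/0=0$, define
$$p_h(j,s)=\frac{\Pr[\mathcal E_h(j,s)]}{\Pr[\mathcal E_{h+1}(j,s)]}.$$
This number depends only on $[j]_{h-1}$ and $[s]_h$.

Fix $j$, $h$ and an $(h+1)$-block of rounds, made up of the $h$-blocks $C_1,\ldots,C_R$. The corresponding $R$ events $\mathcal E_h$ are disjoint subsets of one event $\mathcal E_{h+1}$. The $R$ values of $p_h$ therefore sum to at most $1$, and we apply Lemma 5 to them. For $z\in Z$ and $t\in C_z$, we say that level $h$ *claims* the pair $(j,t)$ with *length*
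$$k=k(z)R^h\in[R^h,R^{h+1}].$$

A pair is *owned* by the lowest level that claims it. For fixed $j$, each level below $h$ claims at most a fraction $\theta$ of every $h$-block. So level $h$ owns at least a fraction $1-\theta H$ of each block it claims.

The instance for horizon $t$ has slope $a_j=1/(2k)$ if $(j,t)$ is owned with length $k$, and $a_j=0$ if the pair is unclaimed. Call its objective $F_t$. It depends only on the law of the schedule. We run all these instances with the same realization of the schedule. From now on, $x_t$ and $\bar x_t$ refer to the run on $F_t$.

**The contribution of one step.** Fix a realization for which Lemma 4 provides an interval $I$. Put $\gamma_j=\eta_{\tau_j}$ if $\tau_j\in I$, and $\gamma_j=0$ otherwise. Call $j$ *good at level $h$* if $s=\tau_j$ is finite and the following hold.

- (a) The event $\mathcal E_h(j,s)$ occurs, and $\tau_i\in[s]_h$ for all $i$ in the $(h-1)$-block following $[j]_{h-1}$.
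- (b) $[s]_{h+1}\subseteq I$, and $[s]_h$ is among the first $(1-\theta)R$ of the $h$-blocks in $[s]_{h+1}$.
- (c) $[j]_{h+1}$ is not the last $(h+1)$-block in $[j]_{h+2}$.

Define
$$W_h(j)=\big(\log(\theta R\,p_h(j,\tau_j))-1\big)_+$$
if $j$ is good at level $h$, and $W_h(j)=0$ otherwise. Then $0\le W_h\le\log R$, and $W_h$ is constant on $(h-1)$-blocks. Also define
$$\Gamma_h(j)=\max_{R^h\le k\le R^{h+1}}\frac{\gamma_{j+1}+\dots+\gamma_{j+k}}k.$$

Call a pair $(j,t)$ *active* if it is owned, with length $k$, by a level $h$ at which $j$ is good, and
$$t\in[\tau_j]_{h+1}\setminus[\tau_j]_h,\qquad0<t-\tau_j<k.$$
For an active pair, (a) gives $N_t\ge j+R^{h-1}\ge j+t^\alpha$. Thus coordinate $j$ was opened before every iterate in the window. By Lemma 3, $\bar x_t(j)\ge x_t(j)$.

For fixed $t$, the active counts have distinct values of $t-\tau_j$, and all lengths are at least $R$. Hence
$$\sum_{j:\,(j,t)\text{ active}}a_j^2\le\sum_{i\ge1}\frac1{4\max\{i,R\}^2}\le\frac1{2R}\le\varepsilon^2.$$
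The vector of active slopes is therefore feasible in the maximum defining $F_t$, and
$$F_t(\bar x_t)\ge\sum_{j:\,(j,t)\text{ active}}a_jx_t(j). \tag{5}$$

By (b), the third part of Lemma 3 applies to each active pair. Its quantity $Q$ satisfies $Q\le k\Gamma_h(j)$. By Cauchy–Schwarz, also $Q\le\sqrt{kS/T}\le\sqrt{S/R}=o(1)$. Since $x_t(j)\ge0$, for large $T$ we get
$$a_jx_t(j)\ge\frac1{4k}\big((2-6\varepsilon)\gamma_j-\Gamma_h(j)\big)_+.$$
For fixed $j$ and $h$, Lemma 5 shows that the sum of $1/k$ over the active pairs $(j,t)$ owned by $h$ is at least $(1-\theta H)W_h(j)$. Summing (5) over $t$ gives
$$\sum_{T<t\le n}F_t(\bar x_t)\ \ge\ \frac{1-\theta H}4\sum_{h,j}W_h(j)\big((2-6\varepsilon)\gamma_j-\Gamma_h(j)\big). \tag{6}$$

**The loss caused by later steps.** Let $j$ be good at level $h$, and let $R^h\le k\le R^{h+1}$. Let $B$ be the union of the $(h-1)$-blocks meeting $[j,j+k]$. Then $|B|\le(1+2/R)k$, and $B\subseteq[j]_{h+2}$ by (c).

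The average of $\gamma$ over $B$ equals $P_{h+2}\gamma(j)$ plus the average of $\phi_h$ over $B$. Since $P_{h+2}\gamma(j)\le P_{h-1}\gamma(j)+|\phi_h(j)|$, it follows that
$$\Gamma_h(j)\le(1+2/R)\big(P_{h-1}\gamma(j)+2\mathcal M\phi_h(j)\big).$$
Because $W_h$ is constant on $(h-1)$-blocks,
$$\sum_jW_h(j)P_{h-1}\gamma(j)=\sum_jW_h(j)\gamma_j.$$
By Lemma 6, the maximal-function terms contribute $O(\ell^{-0.1}HS\log R)=o(\ell S)$ in total. Thus (6) becomes
$$\sum_{T<t\le n}F_t(\bar x_t)\ \ge\ \frac{1-6\varepsilon-o(1)}4\sum_j\gamma_j\sum_hW_h(j)-o(\ell S). \tag{7}$$

**Most steps have large weight.** Call a count $j$ with $\tau_j\in I$ *regular* if it is good at all levels and the event $\mathcal E_{h_0}(j,s)$, for the round $s=\tau_j$, has probability at least $n^{-\beta}/R$. The ratios $p_h$ telescope, so a regular count satisfies
$$\sum_hW_h(j)\ \ge\ H(\log(\theta R)-1)-\beta\log n-\log R\ =\ (1-\alpha-\beta-o(1))\ell. \tag{8}$$

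We now count the irregular steps. If (a) fails at some level, then for some $h$ the step is among the first $R^{h-1}$ or the last $2R^{h-1}$ positive steps of its $h$-block of rounds. This accounts for $O(Hn/R)$ steps. At each level, (b) fails for $O(R^{h+1}+\theta n+n/R)$ steps, and (c) fails for $O(n/R)$ steps. In total, $O(\theta Hn)$ steps fail to be good at some level.

For the probability condition, let $X$ count the rounds $s\in(T,n]$ in which one of two things happens:

- $N_s\notin A_s$; or
- an event $\mathcal E_{h_0}(j,s)$ with $j\in A_s$ and probability below $n^{-\beta}/R$ occurs.

Since the schedule is $\beta$-concentrated,
$$\mathbb EX\le nT^{-c}+n\cdot n^\beta\cdot\frac{n^{-\beta}}R=o(\theta n).$$
So $X\le\theta n$ with probability $1-o(1)$. In that case there are $O(\theta Hn)$ irregular counts. By Cauchy–Schwarz, their step sizes sum to at most
$$O\big(\sqrt{\theta HnS/T}\big)=O\big(\sqrt{\theta H\Lambda\log\Lambda}\big)=o(1).$$

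**Conclusion.** Combining this with (7) and (8), with probability $1-o(1)$ we have
$$\sum_{T<t\le n}F_t(\bar x_t)\ge\Big(\frac{(1-6\varepsilon)(1-\alpha-\beta)}4-o(1)\Big)\ell S.$$
The left side is always non-negative, and $S\ge(\frac12-\varepsilon)\log\Lambda$. Taking expectations,
$$\sum_{T<t\le n}\mathrm{err}(t)\ge\Big(\frac{(1-6\varepsilon)(1-2\varepsilon)(1-\alpha-\beta)}8-o(1)\Big)\ell\log\Lambda.$$
On the other hand, $\sum_{T<t\le n}\log t/t=(1+o(1))\,\ell\log\Lambda$. Comparing the two sums and letting $\varepsilon\to0$ proves the theorem. □

## 5 Conclusions

For horizon-free SGD with step sizes drawn in advance, averaging and randomization draw on a single budget. The logarithm can be removed exactly when the window exponent and the randomness exponent sum to at least one. Any shortfall appears in the leading constant, multiplied by $1/8$.

The restrictions in Theorem 1 matter. It does not cover methods that know the horizon, return an old checkpoint, restart from averages as Epoch-GD does, or choose steps from the observed gradients. Its instances depend on $t$ and have growing dimension. For $\beta>0$, the proof of Theorem 2 relies on the oracle having no access to the round number.

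Two questions remain. For independent step sizes, where in $[1/16,1/8]$ does the optimal constant lie? And does the rate $O(1/t)$ for the last iterate require $\log_2t-O(1)$ random bits at infinitely many times, rather than only $(1-o(1))\log_2t$?
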